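\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ANT}{\mathrm{ANT}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Comparing the Asymptotically Non-Terminating Real Inputs of Initialized Linear Programs Is $\Pi^1_1$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An input of a linear loop is \emph{asymptotically non-terminating} (ANT) if its orbit satisfies the loop condition from some point on. Rebiha, Moura and Matringe showed that, when the update matrix has a real spectrum, these inputs form a computable semi-linear set. Such sets can be intersected, complemented and tested for emptiness. We prove that no computable representation supports these operations for arbitrary spectra. We consider homogeneous loops with integer coefficients, one linear condition, real inputs, and local variables initialized to zero. Deciding whether two such loops have the same ANT set is $\Pi^1_1$-complete, even when both use one fixed update matrix. Without initialization, the same holds for deciding whether the intersection of two ANT sets is contained in a third. These bounds come from an exact characterization: the sets obtained from the difference of two ANT sets of initialized loops, by fixing one input to $1$ and projecting, are precisely the $\Sigma^1_1$ sets. In particular, such a projection can be non-Borel, and two ANT sets can differ although they contain the same hyperarithmetical points.
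\end{abstract}

\section{Introduction}\label{intro}

A termination analysis is most useful when it returns a set of inputs on which the program is guaranteed to stop. This set is then passed to other analyses, which combine it with what they know about the calling context and compare it with other such sets. It must therefore be described in a language in which these comparisons can be carried out.

For a linear loop $\textsf{while}\ (Fx>0)\ \{x:=Ax\}$, the exact set of non-terminating inputs need not be semi-algebraic, even with three variables and a real spectrum~\cite{DX}. The usual remedy is to disregard finitely many iterations. An input $x$ is \emph{asymptotically non-terminating}, or eventually non-terminating, if $FA^nx>0$ for all large $n$. The loop stops on every input outside this ANT set, and it stops on all real inputs exactly when the ANT set is empty. This notion underlies the decision procedures for termination over the reals~\cite{Tiwari}, the rationals~\cite{Braverman} and the integers~\cite{OPW,HOW}.

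Rebiha, Moura and Matringe~\cite{RMM} compute the ANT set itself. When $A$ has a real spectrum, they describe it by an explicit Boolean combination of linear constraints. They propose its complement as a precondition for termination, and they emphasize that their description supports unions, intersections and emptiness checks. For other matrices they compute the part of the ANT set that lies in the sum of the real generalized eigenspaces, which suffices to decide termination over the reals. Ouaknine, Sousa Pinto and Worrell~\cite{OPW} treat diagonalizable matrices with any spectrum. They compute a semi-algebraic set that has the same algebraic points as the ANT set.

Can the whole ANT set be computed for every matrix, in some richer language that still supports these operations? The obstacles known so far are conditional. Testing whether a rational input is ANT is essentially the Ultimate Positivity Problem, and deciding that problem at order six would settle open questions in Diophantine approximation~\cite{OWlow}. Undecidability is known for multiple reachability from algebraic initial sets~\cite{KKOW} and for nondeterministic integer loops~\cite{SLC}. Neither result concerns the asymptotic behavior of a deterministic loop whose data are all linear.

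We show unconditionally that no such language exists, and we determine the exact degree of unsolvability of the comparison problem. Throughout, inputs are real and coefficients are integers. An \emph{initialized program} is a homogeneous loop with one linear condition, in which some variables are inputs and the others start at zero. Our contributions are the following.

\medskip
\noindent\textbf{Expressive power of ANT sets}:
\begin{itemize}
\item A set $X\subseteq\R^d$ is $\Sigma^1_1$ if and only if there are initialized programs $P,P'$ with
\[X=\{v:\ \exists x'\ \ (1,v,x')\in\ANT(P)\setminus\ANT(P')\}.\]
See Theorem~\ref{main}. For real spectra, only semi-linear sets arise in this way.
\item For one pair of initialized programs, the difference of the ANT sets has a non-Borel projection. For another pair, the ANT sets differ, but no hyperarithmetical input distinguishes them. See Corollary~\ref{examples}.
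\end{itemize}

\noindent\textbf{Tight lower bounds for comparing preconditions}:
\begin{itemize}
\item Equality of the ANT sets of two initialized programs is $\Pi^1_1$-complete. This holds for one fixed update matrix, so that only the two loop conditions vary. See Theorem~\ref{equiv}.
\item For homogeneous programs with one condition and no initialization, the inclusion $\ANT(P_0)\cap\ANT(P_1)\subseteq\ANT(P_2)$ is $\Pi^1_1$-complete. See Corollary~\ref{three}.
\end{itemize}

\begin{ex}[Motivating example]\label{motiv}
Let $c_n+\ii s_n=((3+4\ii)/5)^n$ and
\[Q_n(x)=c_n^2x_1+2c_ns_nx_2+s_n^2x_3.\]
Up to positive factors, $nQ_n(x)+x_1$ and $nQ_n(x)-x_1$ are the successive values tested by two initialized programs $P$ and $P'$ (Lemma~\ref{realize}). Consider the inputs with $x_1=1$. The points $(c_n,s_n)$ are dense in the circle, so an input is ANT for both programs if $x_3>x_2^2$, and for neither if $x_3<x_2^2$. If $x_3=x_2^2$, then $Q_n=(c_n+x_2s_n)^2$ is non-negative, and it is $O(n^{-2})$ for infinitely many $n$ by \cite[Theorem~440]{HW}. The input is then ANT for $P$ only. Thus the two convex sets differ exactly along a parabola, on which a linear condition acts as a polynomial condition in $x_2$. Our constructions take place on a boundary of this kind.
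\end{ex}

Section~\ref{prelim} contains the definitions and the classical tools. Section~\ref{signal} shows how one real vector can present infinitely many tuples of integers to a loop. Section~\ref{poly} uses this to represent sets by polynomial conditions, and Section~\ref{linear} makes the conditions linear. Section~\ref{undec} derives the lower bounds. Section~\ref{discus} discusses related work and the scope of the results, and Section~\ref{concl} concludes. The proofs are in the Appendix.

\section{Linear Loop Programs, Definable Sets and Rotations}\label{prelim}

For a vector $x$, we write $|x|$ for the maximum norm. A cube of radius $\rho$ is a closed ball of radius $\rho$ for this norm.

\begin{df}
Let $A$ be an $s\times s$ integer matrix, let $f$ be an integer row vector of length $s$, and let $1\le e\le s$. The \emph{initialized program} $P_e(A,f)$ has inputs $x_1,\dots,x_e$ and reads
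\[x_{e+1}:=0;\ \dots;\ x_s:=0;\quad \textsf{while}\ (fx>0)\ \{x:=Ax\}.\]
Its ANT set is
\[\ANT(P_e(A,f))=\{x\in\R^e:\ fA^n(x,0)^\top>0\text{ for all large }n\}.\]
When $e=s$ we write $P(A,f)$ and call the program \emph{uninitialized}.
\end{df}

The programs $P(A,f)$ belong to the most restricted class, $P^{\mathbb H}$, of~\cite{RMM}. The set $\ANT(P_e(A,f))$ is the section of $\ANT(P(A,f))$ by a coordinate subspace. It is convex and invariant under positive scaling. If $A$ has a real spectrum, then by \cite[Section~7]{RMM} it is a computable semi-linear set with real algebraic coefficients. In that case all the comparison problems of this article are decidable, since they are sentences of the theory of the real field.

We shall specify programs through the values that they test. A \emph{rotation} is a number $\gamma\in\Q(\ii)$ of modulus one. A sequence $(\phi_n)_{n\ge0}$ of linear forms on $\R^e$ is \emph{rotational} if each coefficient of $\phi_n$ is a fixed polynomial, with rational coefficients, in $n$ and in the numbers $\re\gamma^n$, $\im\gamma^n$ for finitely many rotations $\gamma$.

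\begin{lem}\label{realize}
Let $\phi^0,\dots,\phi^{k-1}$ be rotational sequences on $\R^e$. There is a program $P_e(A,f)$ such that the form $x\mapsto fA^{kn+j}(x,0)^\top$ is a positive multiple of $\phi^j_n$, for all $n\ge0$ and $0\le j<k$. Its ANT set therefore consists of the inputs on which all $k$ sequences are eventually positive.

The matrix $A$ depends only on $e$, on $k$, on the rotations and on a bound for the degrees of the polynomials. All its eigenvalues have the same modulus. The row $f$ is computable from the polynomials.
\end{lem}

We use the effective classes of descriptive set theory~\cite{Mos,Rogers}. A set $G\subseteq\R^d$ is $\Pi^0_2$ if $G=\bigcap_{j\ge1}U_j$, where each $U_j$ is a union of rational open boxes that can be enumerated uniformly in $j$. A subset of $\R^d$ is $\Sigma^1_1$ if it is the projection of a $\Pi^0_2$ subset of $\R^{d+1}$, and it is $\Pi^1_1$ if its complement is $\Sigma^1_1$. This agrees with the definition through Baire space, which continued fractions identify with the irrationals of $(0,1)$. We need the following standard facts.
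\begin{itemize}
\item The class $\Sigma^1_1$ contains the arithmetical sets and is closed under projection.
\item Some subset of $\N$ is $\Sigma^1_1$-complete for many-one reductions. Such a set is not arithmetical.
\item Some $\Sigma^1_1$ subset of $\R$ is not Borel.
\item The reals that are not hyperarithmetical form a non-empty $\Sigma^1_1$ set. All computable reals, and hence all algebraic ones, are hyperarithmetical.
\end{itemize}
We also use the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}: every recursively enumerable set of integer tuples is a projection of the set of integer zeros of a polynomial with integer coefficients.

The remaining number theory is collected in one lemma. It follows from Baker's theorem and the Erd\H{o}s--Tur\'an--Koksma inequality.

\begin{lem}\label{rot}
For every $k\ge1$ there are $\theta\in\R^k$, a real $c_0>0$ and integers $\kappa,\mu\ge1$ such that the numbers $\gamma_j=\exp(2\pi\ii\theta_j)$ are rotations and the following hold.
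\begin{enumerate}
\item[(a)] $\dist(\nu\cdot\theta,\Z)\ge c_0|\nu|^{-\kappa}$ for every non-zero $\nu\in\Z^k$.
\item[(b)] For every large integer $N$ and every $t\in\R^k$, there are $1\le m\le N^\mu$ and $\omega\in\Z^k$ with $|m\theta-\omega-t|\le N^{-3}$.
\item[(c)] Every tail of the sequence $(n\theta)_{n\ge1}$ is dense modulo $\Z^k$.
\end{enumerate}
\end{lem}

\section{Reading Integers from a Real Vector}\label{signal}

An ANT condition ignores any finite number of iterations. Whatever it checks must therefore be presented to the loop at arbitrarily late times. We store tuples of integers in the errors with which a real vector $y$ is approximated by the directions of the points $n\theta$ modulo one.

\subsection{The signal}

Fix $r\ge1$. Apply Lemma~\ref{rot} with $k=r+2$, and index the coordinates of $\theta$ by $*,0,1,\dots,r$. Put
\begin{equation}\label{const}
\lambda=10(\kappa+2),\qquad K=4\kappa(\lambda+\mu),\qquad J=2K\mu+1,\qquad E=4K+2J+1.
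\end{equation}
In particular, $K$ is even. For $n\ge1$, let $\omega(n)$ be the integer vector nearest to $n\theta$, and let
\[\eps(n)=n\theta-\omega(n),\qquad \sigma(n)=\Bigl(\frac{\eps_0(n)}{\eps_*(n)},\dots,\frac{\eps_r(n)}{\eps_*(n)}\Bigr).\]
We have $|\eps(n)|<1/2$, and $|\eps_*(n)|\ge c_0n^{-\kappa}$ by Lemma~\ref{rot}(a). For $y=(y_0,\dots,y_r)\in\R^{r+1}$, the \emph{ideal signal} at time $n$ is the vector
\[\widehat S(y,n)=2\pi n^{K-1}\eps_*(n)\,\bigl(\sigma(n)-y\bigr).\]

A loop sees the sines and cosines of the angles rather than the angles themselves, so we approximate the ideal signal by a polynomial. For $z\in\mathbb C$, let $\ell(z)$ be the Taylor polynomial of $\arcsin$ of degree $2J-1$, evaluated at $\im z$. Define
\begin{align*}
S_i(y,n)&=n^{K-1}\bigl(\ell(\gamma_i^n)-y_i\,\ell(\gamma_*^n)\bigr)\qquad(0\le i\le r),\\
T(n)&=n^{4K}\Bigl(\sum_{j\in\{*,0,\dots,r\}}|\gamma_j^n-1|^2\Bigr)^{J},\\
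W(y,n)&=1+T(n)^2+\sum_{i=0}^rS_i(y,n)^2 .
\end{align*}
The vector $S=(S_0,\dots,S_r)$ is the \emph{signal}. The quantity $T$ controls its error.

\begin{lem}\label{approx}
We have $T(n)\ge n^{4K}|\eps(n)|^{2J}$ and, uniformly for $y$ in a bounded set,
\begin{equation}\label{err}
|S(y,n)-\widehat S(y,n)|=O\bigl(T(n)\,n^{-3K-1}\bigr).
\end{equation}
If $a,m\ge1$ are integers with $a|\eps(m)|<1/2$, then $\eps(am)=a\eps(m)$ and
\begin{equation}\label{echo}
\widehat S(y,am)=a^K\widehat S(y,m),\qquad T(am)\le a^{4K+2J}\,T(m).
\end{equation}
\end{lem}

Equation~\eqref{echo} is the key to the construction. A signal $(1,u)$ received at time $m$ comes back at time $am$ as $a^K(1,u)$, for a long range of integers $a$. At that time the loop sees both $u$ and $a$, and it can compare them.

\subsection{The integrality tests}

Let
\[\Gamma(t_0,t_1)=\bigl(t_0^{K+1}-t_1^K\bigr)\bigl(t_0^{K+1}-(t_0+t_1)^K\bigr).\]
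This polynomial has degree $2K+2$, and
\begin{equation}\label{gamma}
\Gamma(a^K,a^Kx)=a^{2K^2}\bigl(a^K-x^K\bigr)\bigl(a^K-(x+1)^K\bigr).
\end{equation}
If $a\ge1$ and $x$ are integers, then \eqref{gamma} is non-negative, because $K$ is even and no integer lies strictly between $|x|$ and $|x+1|$. The \emph{tests} are the $2r$ functions
\[g_i^{\pm}(y,n)=1+n^2\,\Gamma\bigl(S_0(y,n),\pm S_i(y,n)\bigr)+\frac{W(y,n)^{K+3}}{n}\qquad(1\le i\le r).\]
We say that $y$ \emph{passes} at time $n$ if all of them are positive. The next result says that the tests force every small, normalized signal to be almost integral.

\begin{prop}\label{read}
Let $M>E(K+3)$. Let $y\in\R^{r+1}$ be such that all tests are non-negative at all large times. For every sufficiently large $m$ satisfying
\[W(y,m)^M\le m\qquad\text{and}\qquad|S_0(y,m)-1|\le m^{-3},\]
each of $S_1(y,m),\dots,S_r(y,m)$ is within $6m^{-2}$ of an integer.
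\end{prop}

\subsection{Writing integers}

For the converse, we must produce prescribed signals while passing the tests at all other times too. The last term of a test switches it off when $y$ is far from the current direction.

\begin{lem}\label{far}
There is $n_0$ such that, for $n>n_0$ and $|y|\le1$, each of the following conditions implies that $y$ passes at time $n$:
\[\text{(a)}\quad W(y,n)\ge n^2;\qquad\qquad\text{(b)}\quad|y-\sigma(n)|>n^{-K/2}.\]
\end{lem}

We fix such an $n_0$, large enough that also $\sum_{n>n_0}n^{-K/2}\le1/4$.

\begin{df}
Let $B\subseteq[-1,1]^{r+1}$ be a cube of radius $\rho>0$, and let $N_0\ge n_0$ be an integer. The pair $(B,N_0)$ is \emph{safe} if every $y\in B$ passes at all times $n_0<n\le N_0$, and $\sum_{n>N_0}n^{-K/2}\le\rho/4$.
\end{df}

The pair $([-1,1]^{r+1},n_0)$ is safe. Every safe pair has room for one more tuple.

\begin{prop}\label{write}
Let $(B,N_0)$ be safe and let $u\in\Z^r$. There are arbitrarily large integers $m$ with $T(m)\le1$ for which there is a cube $B'\subseteq B$ such that $(B',m^\lambda)$ is safe and
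\[|S(y,m)-(1,u)|\le m^{-4}\qquad\text{for all }y\in B'.\]
\end{prop}

The difficulty is that $y$ must lie very close to $\sigma(m)$ and yet avoid the directions $\sigma(n)$ of unrelated times. The difference of two directions is governed by a determinant that appears to be quadratic in $\theta$. Its quadratic terms cancel, so Lemma~\ref{rot}(a) gives the separation we need.

\section{Representing Sets by Polynomial Conditions}\label{poly}

Fix a $\Pi^0_2$ set $G=\bigcap_{j\ge1}U_j\subseteq\R^d$. Let $\mathcal C$ be the set of triples $(q,b,c)$, with integers $q,b\ge1$ and $c\in\Z^d$, such that
\[\{v\in\R^d:\ |bv-c|\le2d\}\subseteq U_1\cap\dots\cap U_q.\]
By compactness, $\mathcal C$ is recursively enumerable. Hence there is a polynomial $D\in\Z[u_1,\dots,u_r]$, not involving $u_2$, such that for all integers $q,p,b$ and all $c\in\Z^d$,
\[(q,b,c)\in\mathcal C\iff D(q,p,b,c,u')=0\text{ for some }u'\in\Z^{r-d-3}.\]
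We apply Section~\ref{signal} with this $r$, and we set $M=E(K+3)+\deg D+1$. For $v\in\R^d$, $w\in\R$ and $y\in\R^{r+1}$, define
\begin{equation}\label{hit}
\begin{split}
h(v,w,y,n)={}&\frac{W^M}{n}+n^6(S_0-1)^2+4D(S_1,\dots,S_r)^2\\
&+\bigl(n(S_1w-S_2)-2\bigr)^2+\frac1d\sum_{j=1}^d(S_3v_j-S_{3+j})^2-1,
\end{split}
\end{equation}
where $W$ and the $S_i$ are evaluated at $(y,n)$.

When the tests hold and $h\le0$ at a late time, the signal is a certificate that $v\in U_1\cap\dots\cap U_q$ for some $q$. The term that contains $w$ prevents the same $q$ from being used infinitely often.

\begin{thm}\label{polythm}
Let $v\in\R^d$.
\begin{enumerate}
\item[(a)] If $v\in G$, then there are $w$ and $y$ such that $y$ passes at all large times and $h(v,w,y,m)<0$ for infinitely many $m$.
\item[(b)] Suppose that there are $w$ and $y$ such that all tests $g_i^\pm(y,n)$ are non-negative for all large $n$, and $h(v,w,y,m)\le0$ for infinitely many $m$. Then $v\in G$.
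\end{enumerate}
\end{thm}

\section{From Polynomial Conditions to ANT Sets}\label{linear}

The conditions of Theorem~\ref{polythm} are polynomial in $\xi=(v,w,y)$, whereas a loop condition must be linear in the input. We introduce one input for each monomial in $\xi$. These inputs are independent, and no convex condition can force them to be the monomials of a single point. As in Example~\ref{motiv}, the failure of the second loop condition supplies what is missing.

After expanding $W^M$, the function $h+1$ is a linear combination, with positive coefficients, of squares of polynomials in $\xi$. Let $\Delta$ bound the degrees in $\xi$ of these polynomials, of $h$ and of the tests. Let $V_j$ be the space of real polynomials in $\xi$ of degree at most $j$. An input will be a linear form $L$ on $V_{2\Delta}$. Its coordinates are its values on the monomials, listed starting with $L(1),L(v_1),\dots,L(v_d)$.

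Apply Lemma~\ref{rot} again to obtain one rotation $\delta_\beta$ for each monomial $\xi^\beta$ of degree at most $\Delta$, and put $\psi_n=\sum_\beta\re(\delta_\beta^n)\,\xi^\beta$. Consider the sequences
\begin{equation}\label{base}
L(1),\qquad L(1+n\psi_n^2),\qquad L\bigl(n\,g_i^{\pm}(\cdot,n)\bigr)\quad(1\le i\le r),
\end{equation}
and the further sequence
\begin{equation}\label{extra}
L\bigl(n\,h(\cdot,n)\bigr).
\end{equation}
The factor $n$ clears the denominators. Thus all of these are rotational sequences of linear forms in $L$.

\begin{prop}\label{moment}
Let $\bar v\in\R^d$, and consider the forms $L$ with $L(1)=1$ and $L(v_j)=\bar v_j$ for $1\le j\le d$.
\begin{enumerate}
\item[(a)] If $\bar v\in G$, then for some such $L$ the sequences \eqref{base} are eventually positive and \eqref{extra} is negative infinitely often.
\item[(b)] If for some such $L$ the sequences \eqref{base} are eventually non-negative and \eqref{extra} is non-positive infinitely often, then $\bar v\in G$.
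\end{enumerate}
\end{prop}

Together with Lemma~\ref{realize}, this gives the characterization announced in the introduction.

\begin{thm}\label{main}
A set $X\subseteq\R^d$ is $\Sigma^1_1$ if and only if there are initialized programs $P$ and $P'$, with the same number $e>d$ of inputs, such that
\[X=\{v\in\R^d:\ \exists x'\in\R^{e-d-1}\ \ (1,v,x')\in\ANT(P)\setminus\ANT(P')\}.\]
The programs can be chosen with the same update matrix and with
\[\ANT(P')\subseteq\ANT(P)\subseteq\{x:\ x_1>0\}.\]
\end{thm}

\section{Undecidability Results for ANT Sets}\label{undec}

We apply the construction to a $\Sigma^1_1$-complete set of integers. The integer to be tested can be placed in the loop conditions, so the update matrix stays fixed.

\begin{thm}\label{equiv}
Deciding whether two initialized programs have the same set of real ANT inputs is $\Pi^1_1$-complete. Moreover, there are a fixed integer matrix $A$ and a fixed $e$ for which
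\[\{(f,f'):\ \ANT(P_e(A,f))=\ANT(P_e(A,f'))\}\]
is $\Pi^1_1$-complete. Both statements remain true for non-strict loop conditions $fx\ge0$.
\end{thm}

The theorem can also be read as a statement about linear recurrences. Given two $e$-tuples of integer linear recurrence sequences, it is $\Pi^1_1$-complete to decide whether the same real coefficient vectors yield ultimately positive linear combinations. This holds even when all the sequences satisfy one fixed recurrence.

The initialization can itself be expressed by the ANT set of a diagonal program. This gives a bound for the exact setting of~\cite{RMM}.

\begin{cor}\label{three}
Given uninitialized programs $P_0,P_1,P_2$ on the same real variables, deciding whether $\ANT(P_0)\cap\ANT(P_1)\subseteq\ANT(P_2)$ is $\Pi^1_1$-complete. This holds even if $P_0$ is a fixed program with a diagonal matrix, and $P_1,P_2$ share a fixed matrix.
\end{cor}

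Consequently, no algorithm translates all programs $P(A,f)$ into exact descriptions of their real ANT sets in a language where emptiness of Boolean combinations is decidable, or even arithmetical. Likewise, no sound and recursively enumerable proof system derives all true inclusions of this form.

Other choices of $X$ in Theorem~\ref{main} give the following examples.

\begin{cor}\label{examples}
Each of the following holds for some pair of initialized programs $P,P'$ with a common update matrix.
\begin{enumerate}
\item[(a)] The projection of $\ANT(P)\setminus\ANT(P')$ to the first two coordinates is not a Borel set.
\item[(b)] The sets $\ANT(P)$ and $\ANT(P')$ are different, but they contain the same points with hyperarithmetical coordinates. In particular, they agree on all rational, algebraic and computable inputs.
\end{enumerate}
\end{cor}

\section{Discussion}\label{discus}

The closest positive results are those of~\cite{RMM} and~\cite{OPW}. Non-real eigenvalues can be discarded when one asks whether the real ANT set of a single uninitialized program is empty~\cite{Tiwari,RMM}, and that question is decidable in polynomial time, as noted in~\cite{OPW}. Corollary~\ref{three} shows that these eigenvalues cannot be discarded once ANT sets are combined. For a Boolean combination of three sets, emptiness is decidable with real spectra and $\Pi^1_1$-complete in general. The earlier lower bounds for ultimate positivity are hardness for problems of Diophantine approximation~\cite{OWlow} and for the universal theory of the reals~\cite{OWsimple}. We know of no published undecidability result for comparing the ANT sets of deterministic loops with linear conditions.

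The closest undecidability result is that of Karimov, Kelmendi, Ouaknine and Worrell~\cite{KKOW}. They put a Diophantine equation into an algebraic initial set and use the loop counter to certify that its unknowns are integers. Our polynomial $\Gamma$ adapts that idea. In their reduction a finite part of the orbit witnesses a solution, and the matrix has a real spectrum, so the corresponding ANT sets are semi-linear. Here the counter is replaced by the multiplier $a$ in~\eqref{echo}, which is available again at arbitrarily late times. This is what allows infinitely many certificates to be checked along one orbit.

We borrow three further ideas. Hieronymi and Schulz~\cite{HS} extract arbitrary finite data from the Diophantine behavior of powers, and Karimov, Nieuwveld and Ouaknine~\cite{KNO} develop this method for linear recurrences with non-real dominant roots. Their results concern first-order theories with quantifiers over the integers. The use of independent Gaussian rotations to test a polynomial inequality comes from~\cite{OWsimple}. Replacing a point by a linear form that is non-negative on squares is the standard moment relaxation~\cite{Lasserre}.

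Our results have the following limits.
\begin{itemize}
\item They concern real inputs. They do not show that membership of a rational input in an ANT set is undecidable.
\item The construction uses powers of $n$, and hence Jordan blocks. We do not settle the diagonalizable case over the reals.
\item Without initialization we use three programs. We do not settle equality or inclusion for two uninitialized programs.
\item The fixed matrix is very large, and we have not tried to reduce its size.
\end{itemize}

\section{Conclusion}\label{concl}

For real spectra, ANT sets give termination preconditions that can be combined and compared exactly. For arbitrary spectra, the difference of two ANT sets of initialized programs can encode any $\Sigma^1_1$ set, and equality of two such ANT sets over the reals is $\Pi^1_1$-complete. An analysis that computes ANT sets and decides their Boolean combinations must therefore restrict the matrices, restrict the inputs, or give up exactness.

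\appendix
\section{Appendix}

\subsection{Proofs of Section~\ref{prelim}}

\begin{proof}[Proof of Lemma~\ref{realize}]
Let $Z(n)$ be the vector of all monomials, up to the given degree, in $n$ and the numbers $\re\gamma^n,\im\gamma^n$. Passing from $n$ to $n+1$ is a rational affine substitution in these quantities, so it defines a rational matrix $C$ with $Z(n+1)=CZ(n)$. In the basis of formal monomials in $n,\gamma^n,\bar\gamma^n$, this substitution is triangular with diagonal entries of modulus one.

Put $A_0=I_e\otimes C$ and $\iota(x)=x\otimes Z(0)$. The map $\iota$ is injective, since $Z(0)$ has an entry equal to $1$. As $A_0^n\iota(x)=x\otimes Z(n)$, the coefficients of the given polynomials form rational rows $f_j$ with $\phi^j_n(x)=f_jA_0^n\iota(x)$.

Take $k$ blocks of variables, with the update
\[(X_0,\dots,X_{k-1})\mapsto(A_0X_{k-1},X_0,\dots,X_{k-2}),\]
the initial state $(\iota(x),0,\dots,0)$ and the condition $\sum_jf_jX_j>0$. At time $kn+j$, block $j$ equals $A_0^n\iota(x)$ and the other blocks vanish. The tested value is therefore $\phi^j_n(x)$. The $k$-th power of the update is block diagonal with blocks $A_0$, so all eigenvalues of the update have modulus one.

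The initial state is an injective rational linear function of $x$. A rational change of basis, independent of the $f_j$, turns it into $(x,0)$. Finally, multiply the matrix and the row by positive integers to clear their denominators. This multiplies each tested value by a positive number.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rot}]
Choose Gaussian primes $\varpi_1,\dots,\varpi_k$ above distinct rational primes congruent to $1$ modulo $4$, and put $\gamma_j=\varpi_j/\bar\varpi_j$. By unique factorization, $\gamma^\nu=\prod_j\gamma_j^{\nu_j}\ne1$ for every non-zero $\nu\in\Z^k$.

Baker's theorem~\cite{BW} gives a constant $C$, depending only on the $\gamma_j$, such that $|\gamma^\nu-1|\ge(2+|\nu|)^{-C}$ whenever $\gamma^\nu\ne1$. Since $|\gamma^\nu-1|\le2\pi\dist(\nu\cdot\theta,\Z)$, this proves (a).

By the Erd\H{o}s--Tur\'an--Koksma inequality \cite[Theorem~1.21]{DT}, for all integers $H,Q\ge1$ the discrepancy of $\theta,2\theta,\dots,Q\theta$ modulo $\Z^k$ is
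\[O\Bigl(\frac1H+\frac1Q\sum_{0<|\nu|\le H}\Bigl|\sum_{m=1}^Q\exp(2\pi\ii\,m\,\nu\cdot\theta)\Bigr|\Bigr).\]
Each geometric sum is $O(H^\kappa)$ by (a). The discrepancy is therefore $O(1/H+H^{k+\kappa}/Q)$. It tends to zero as $Q\to\infty$, which gives (c).

For (b), take $H=N^{3k+1}$ and $Q=H^{k+\kappa+1}$. The discrepancy is $O(N^{-3k-1})$, so for large $N$ every box of side $N^{-3}$ in the unit cube contains one of the points. Modulo $\Z^k$, the cube of radius $N^{-3}$ around $t$ contains such a box. This proves (b) with $\mu=(3k+1)(k+\kappa+1)$.
\end{proof}

\subsection{Proofs of Section~\ref{signal}}

\begin{proof}[Proof of Lemma~\ref{approx}]
Let $z=\exp(2\pi\ii t)$ with $|t|\le1/2$. Then $|z-1|\ge4|t|$, which gives the lower bound on $T$. Also $\ell(z)=2\pi t+O(|t|^{2J})$. This follows from Taylor's theorem near $t=0$, and from boundedness elsewhere. Since
\[\widehat S_i(y,n)=2\pi n^{K-1}\bigl(\eps_i(n)-y_i\eps_*(n)\bigr),\]
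we obtain $|S-\widehat S|=O(n^{K-1}|\eps(n)|^{2J})$, and \eqref{err} follows.

If $a|\eps(m)|<1/2$, then $a\omega(m)$ is the integer vector nearest to $am\theta$. Hence $\eps(am)=a\eps(m)$, which gives the first part of~\eqref{echo}. The second part follows from $|z^a-1|\le a|z-1|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{read}]
All estimates are for $m\to\infty$ along the integers that satisfy the two hypotheses, with $y$ fixed. Put $H=m^{1/(2M)}$ and $u_i=S_i(y,m)$ for $1\le i\le r$. The first hypothesis gives $T(m)\le H$ and $|u|\le H$. The choice of $M$ gives
\begin{equation}\label{small}
H^{2E(K+3)}=o(m).
\end{equation}
By \eqref{err} and the second hypothesis, $\widehat S(y,m)=(1,u)+O(m^{-3})$.

Fix $i$. Choose the sign for which $x=\pm u_i$ is non-negative, and put $a=\lfloor x\rfloor+1\le2H$ and $n=am$. Lemma~\ref{approx} gives $|\eps(m)|^{2J}\le m^{1-4K}$, so $|\eps(m)|\le m^{-1/J}$. Since $M>J$, we have $a|\eps(m)|\to0$, and \eqref{echo} applies. It gives $T(n)=O(H^E)$ and, together with \eqref{err},
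\[S(y,n)=a^K(1,u)+O(H^Em^{-3}).\]
In particular $W(y,n)=O(H^{2E})$. By \eqref{small}, $W(y,n)^{K+3}/n=o(1)$. The inequality $g_i^\pm(y,n)\ge0$ therefore yields, for large $m$,
\[\Gamma\bigl(S_0(y,n),\pm S_i(y,n)\bigr)\ge-2n^{-2}\ge-2m^{-2}.\]
The gradient of $\Gamma$ is $O(H^{E(2K+1)})$ at points of norm $O(H^E)$. Hence the left side differs from $\Gamma(a^K,a^Kx)$ by $O(H^{E(2K+2)}m^{-3})$, which is $o(m^{-2})$ by \eqref{small}. So $\Gamma(a^K,a^Kx)\ge-3m^{-2}$ for large $m$.

On the other hand, $0\le x<a\le x+1$ and $a\ge1$. Thus
\[a^K-x^K\ge a-x,\qquad(x+1)^K-a^K\ge x+1-a.\]
The two right sides are non-negative and add up to $1$, and the smaller of them is $\dist(x,\Z)$. By \eqref{gamma}, $\Gamma(a^K,a^Kx)\le-\frac12\dist(x,\Z)$. It follows that $\dist(u_i,\Z)\le6m^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{far}]
There is a constant $C$, depending only on $K$, with $|\Gamma(S_0,\pm S_i)|\le CW^{K+1}$. If $W\ge n^2$, then
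\[g_i^\pm\ge1-CW^{K+2}+nW^{K+2},\]
which is positive for $n\ge C$. This proves (a).

Suppose now that $W<n^2$. Then $T(n)<n$ and $|S|<n$, so $|\widehat S|=O(n)$ by \eqref{err}. Hence
\[|y-\sigma(n)|=\frac{|\widehat S(y,n)|}{2\pi n^{K-1}|\eps_*(n)|}=O(n^{2+\kappa-K}).\]
Since $K/2>\kappa+2$, this is at most $n^{-K/2}$ for large $n$. So condition (b) implies condition (a) when $n_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{write}]
Let $\rho$ be the radius of $B$, and let $N>N_0$ be a large integer. Implied constants may depend on $B$ and $u$, but not on $N$, $m$, $n$ or $y$.

\medskip\noindent
\emph{Step 1: avoiding the times up to $N$.}
For $N_0<n\le N$, consider the closed interval with center $\sigma_0(n)$ and radius $n^{-K/2}+\rho/(8N)$. By safety, these intervals have total length at most $\rho/2+\rho/4<\rho$. The cube of radius $\rho/2$ concentric with $B$ has side $\rho$. It therefore contains a point $y^\circ$ whose coordinate $y^\circ_0$ lies in none of the intervals. By safety and Lemma~\ref{far}(b),
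\begin{equation}\label{near}
|y-y^\circ|\le\frac{\rho}{8N}\quad\Longrightarrow\quad y\in B\text{ and }y\text{ passes at all times }n_0<n\le N.
\end{equation}

\medskip\noindent
\emph{Step 2: choosing $m$.}
Apply Lemma~\ref{rot}(b) to $t=(1,y^\circ)/N$, whose first coordinate has index $*$. We obtain $1\le m_1\le N^\mu$ with $|\eps(m_1)-t|\le N^{-3}$. Thus $|\eps(m_1)|\le2/N$ and $\sigma(m_1)=y^\circ+O(N^{-2})$.

Divide the integer vector $(m_1,\omega(m_1))$ by the greatest common divisor of its entries. This divides $\eps$ by the same number and leaves $\sigma$ unchanged. We obtain $m$ such that $(m,\omega(m))$ is primitive and
\[m\le N^\mu,\qquad|\eps(m)|\le2/N,\qquad\sigma(m)=y^\circ+O(N^{-2}).\]
Since $|\eps_*(m)|\ge c_0m^{-\kappa}$, we have $N=O(m^\kappa)$. In particular $m\to\infty$ with $N$. Moreover
\[T(m)=O(m^{4K}|\eps(m)|^{2J})=O(N^{4K\mu-2J})=O(N^{-2}),\]
so $T(m)\le1$ for large $N$.

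\medskip\noindent
\emph{Step 3: choosing $B'$.}
Put
\[y'=\sigma(m)-\frac{(1,u)}{2\pi m^{K-1}\eps_*(m)},\qquad\rho'=m^{-4K(\kappa+2)},\]
so that $\widehat S(y',m)=(1,u)$. Let $B'$ be the cube with center $y'$ and radius $\rho'$. For $y\in B'$ we have $|y-\sigma(m)|=O(m^{1+\kappa-K})$. Hence, for large $N$,
\begin{equation}\label{close}
|y-\sigma(m)|\le m^{-K/2}.
\end{equation}
As $N=O(m^\kappa)$ and $K\ge4\kappa$, it follows that $|y-y^\circ|=O(N^{-2})$. By \eqref{near}, $B'\subseteq B$, and every point of $B'$ passes at all times $n_0<n\le N$. Furthermore, \eqref{err} gives
\[|S(y,m)-(1,u)|=O(m^{K-1}\rho')+O(m^{-3K-1}),\]
which is at most $m^{-4}$ for large $N$.

In the next two steps we fix $y\in B'$ and $N<n\le m^\lambda$, and show that $y$ passes at time $n$. We write $\omega=\omega(m)$ and $\omega'=\omega(n)$.

\medskip\noindent
\emph{Step 4: the case where $(n,\omega')$ is proportional to $(m,\omega)$.}
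By primitivity, $(n,\omega')=a(m,\omega)$ for an integer $a\ge1$, and so $\eps(n)=a\eps(m)$. From $a|\eps_*(m)|<1/2$ we get $a=O(m^\kappa)$. For large $N$ this gives $n\le m^{\kappa+2}$, and hence $\rho'\le n^{-4K}$.

By Lemma~\ref{far}(a), we may assume that $W(y,n)<n^2$. Then $T(n)<n$ and $|S(y,n)|<n$. By \eqref{echo}, $\widehat S(y',n)=a^K(1,u)$. Replacing $y'$ by $y$ changes the ideal signal by $O(n^{K-1}\rho')$. With \eqref{err}, we obtain
\[S(y,n)=a^K(1,u)+O(n^{-3K}).\]
The gradient of $\Gamma$ is $O(n^{2K+1})$ at points of norm $O(n)$. Also $\Gamma(a^K,\pm a^Ku_i)\ge0$, because $a$ and $u_i$ are integers. Therefore
\[g_i^\pm(y,n)\ge1-O(n^{3-K}),\]
which is positive for large $N$.

\medskip\noindent
\emph{Step 5: the remaining case.}
Here $n\omega-m\omega'\ne0$. This vector equals $m\eps(n)-n\eps(m)$, so its norm is at most $m+n$. For $0\le i\le r$, expanding the products gives
\begin{multline*}
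\eps_i(m)\eps_*(n)-\eps_i(n)\eps_*(m)\\
=(n\omega_*-m\omega'_*)\,\theta_i-(n\omega_i-m\omega'_i)\,\theta_*+(\omega_i\omega'_*-\omega'_i\omega_*).
\end{multline*}
For some $i$, the coefficients of $\theta_i$ and $\theta_*$ are not both zero. By Lemma~\ref{rot}(a), the left side then has absolute value at least $c_0(m+n)^{-\kappa}$. Dividing by $|\eps_*(m)\eps_*(n)|<1$ gives
\[|\sigma(m)-\sigma(n)|\ge c_0(m+n)^{-\kappa}.\]
We have $m+n\le2m^\lambda$. Since $m\le N^\mu<n^\mu$, we also have $m+n\le2n^\mu$. By \eqref{const}, $K/2$ exceeds both $\kappa\lambda$ and $\kappa\mu$. So, for large $N$,
\[|\sigma(m)-\sigma(n)|>m^{-K/2}+n^{-K/2}.\]
With \eqref{close}, this gives $|y-\sigma(n)|>n^{-K/2}$, and $y$ passes by Lemma~\ref{far}(b).

\medskip\noindent
\emph{Step 6: the tail.}
We have $\sum_{n>m^\lambda}n^{-K/2}=O(m^{-\lambda(K/2-1)})$. Since $K>10$,
\[\lambda(K/2-1)=(5K-10)(\kappa+2)>4K(\kappa+2).\]
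The sum is therefore at most $\rho'/4$ for large $N$. Thus $(B',m^\lambda)$ is safe.
\end{proof}

\subsection{Proofs of Section~\ref{poly}}

\begin{proof}[Proof of Theorem~\ref{polythm}]
(a) We construct nested cubes for $y$ and nested closed intervals for $w$. We start from the safe pair $([-1,1]^{r+1},n_0)$ and the interval $[0,1]$.

Suppose that we have a safe pair $(B,N_0)$ and a closed interval $I\subseteq[0,1]$ of positive length. Choose a rational $p/q$, with $q\ge1$, in the interior of $I$. The set $U_1\cap\dots\cap U_q$ is an open neighborhood of $v$. Hence, for a large integer $b$ and a vector $c\in\Z^d$ with $|bv-c|\le1/2$, we have $(q,b,c)\in\mathcal C$. Choose an integer zero $u=(q,p,b,c,u')$ of $D$.

Apply Proposition~\ref{write} to $(B,N_0)$ and $u$, obtaining $m$ and $B'$, and put
\[I'=\{w:\ |m(qw-p)-2|\le1/2\}.\]
This interval has positive length, and it lies in $I$ when $m$ is large. Let $m\to\infty$ with $u$ fixed. Uniformly for $y\in B'$ and $w\in I'$, the quantity $W(y,m)$ is bounded, the first three terms of \eqref{hit} at time $m$ tend to zero, and each of the next two is at most $1/4+o(1)$. We may thus choose $m$, larger than all the times chosen before, so that $I'\subseteq I$ and $h(v,w,y,m)<0$ on $I'\times B'$. We continue with $(B',m^\lambda)$ and $I'$.

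By compactness, some $(w,y)$ lies in all the sets $I'\times B'$. This $y$ passes at every time $n>n_0$, and $h(v,w,y,m)<0$ at each of the chosen times.

\medskip
(b) Let $m$ be large with $h(v,w,y,m)\le0$, and put $u_i=S_i(y,m)$ for $1\le i\le r$. Each of the five non-negative terms of \eqref{hit} is at most $1$. By the bounds on the first two, Proposition~\ref{read} applies. It gives an integer vector $\tilde u=(q,p,b,c,u')$ with $|u-\tilde u|\le6m^{-2}$.

Since $|u|\le m^{1/(2M)}$ and $M>\deg D$, we have $D(\tilde u)-D(u)=O(m^{-3/2})$. The third term gives $|D(u)|\le1/2$. The integer $D(\tilde u)$ is therefore zero, so $(q,b,c)\in\mathcal C$. The fifth term gives
\[|bv-c|\le\sqrt d+O(m^{-2})\le2d.\]
Hence $v\in U_1\cap\dots\cap U_q$.

The fourth term gives $|m(qw-p)-2|\le1+O(1/m)$, and so
\[0<qw-p\le4/m.\]
For a fixed $q$, the positive numbers of the form $qw-p$ with $p\in\Z$ are bounded away from zero. Each value of $q$ thus occurs for only finitely many $m$. As there are infinitely many $m$, the positive integers $q$ are unbounded, and $v\in G$.
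\end{proof}

\subsection{Proofs of Section~\ref{linear}}

\begin{proof}[Proof of Proposition~\ref{moment}]
For (a), let $L$ be evaluation at the point $(\bar v,w,y)$ given by Theorem~\ref{polythm}(a).

For (b), note that $L(\psi_n^2)\ge-1/n$ for large $n$. By Lemma~\ref{rot}(c), every polynomial in $V_\Delta$ with coefficients in $[-1,1]$ is the limit of a subsequence of $(\psi_n)$. By continuity and scaling, $L(\psi^2)\ge0$ for all $\psi\in V_\Delta$. The Cauchy--Schwarz inequality follows:
\begin{equation}\label{cs}
L(\varphi\psi)^2\le L(\varphi^2)\,L(\psi^2)\qquad(\varphi,\psi\in V_\Delta).
\end{equation}
Put $\bar w=L(w)$ and $\bar y_i=L(y_i)$.

Let $m\ge1$ satisfy $L(h(\cdot,m))\le0$. In the expansion of $h+1$ as a positive combination of squares, $S_i^2$ occurs with coefficient $M/m$, for each $0\le i\le r$. Hence $L(S_i(\cdot,m)^2)\le m$. The polynomial $S_i(\cdot,m)$ is an affine function of $y_i$ alone, so
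\[L\bigl(S_i(\cdot,m)^2\bigr)=S_i(\bar y,m)^2+m^{2K-2}\,\ell(\gamma_*^m)^2\,L\bigl((y_i-\bar y_i)^2\bigr).\]
The Taylor polynomial of $\arcsin$ is odd, its coefficients are non-negative, and its linear coefficient is $1$. With Lemma~\ref{rot}(a), this gives
\[|\ell(\gamma_*^m)|\ge|\sin(2\pi m\theta_*)|\ge2\dist(2m\theta_*,\Z)\ge2c_0(2m)^{-\kappa}.\]
Therefore $0\le L((y_i-\bar y_i)^2)=O(m^{3+2\kappa-2K})$. The exponent is negative and there are infinitely many such $m$, so $L((y_i-\bar y_i)^2)=0$ for every $i$.

By \eqref{cs}, $L((y_i-\bar y_i)\varphi)=0$ for all $\varphi\in V_\Delta$. Every $\varphi\in V_\Delta$ can be written as
\[\varphi(v,w,y)=\varphi(v,w,\bar y)+\sum_i(y_i-\bar y_i)\varphi_i\qquad\text{with }\varphi_i\in V_\Delta.\]
Substituting $\bar y$ for $y$ thus leaves the value of $L$ on $V_\Delta$ unchanged. In particular $L(g_i^\pm(\cdot,n))=g_i^\pm(\bar y,n)$, so the tests at $\bar y$ are eventually non-negative.

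After the same substitution, $h(\cdot,m)$ is a constant plus a positive combination of squares of affine functions of $(v,w)$. For such a function $\varphi$, inequality \eqref{cs} with $\psi=1$ gives $L(\varphi^2)\ge L(\varphi)^2=\varphi(\bar v,\bar w)^2$. Hence
\[h(\bar v,\bar w,\bar y,m)\le L(h(\cdot,m))\le0\]
for infinitely many $m$. Theorem~\ref{polythm}(b) shows that $\bar v\in G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
An ANT set has the form $\bigcup_N\bigcap_{n\ge N}\{x:\ fA^n(x,0)^\top>0\}$, so it is arithmetical, uniformly in the program. Every set of the displayed form is a projection of an arithmetical set, and hence is $\Sigma^1_1$.

Conversely, let $X$ be the projection to the first $d$ coordinates of a $\Pi^0_2$ set $G\subseteq\R^{d+1}$. Form the sequences \eqref{base} and \eqref{extra} for $G$. By Lemma~\ref{realize}, let $P'$ be a program for the list consisting of \eqref{base} and \eqref{extra}. Let $P$ be a program for the same list, with \eqref{extra} replaced by a second copy of $L(1)$. Using the same rotations and degree bound, we obtain the same matrix for both. The first input is $x_1=L(1)$, so the stated inclusions hold.

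The set $\ANT(P)\setminus\ANT(P')$ consists of those $L$ for which the sequences \eqref{base} are eventually positive and \eqref{extra} is non-positive infinitely often. By Proposition~\ref{moment}, its section at $x_1=1$ projects onto $G$ in the next $d+1$ coordinates. It therefore projects onto $X$ in the next $d$ coordinates.
\end{proof}

\subsection{Proofs of Section~\ref{undec}}

\begin{proof}[Proof of Theorem~\ref{equiv}]
Equality of two ANT sets is a universal statement over real vectors about an arithmetical predicate, so the problem is in $\Pi^1_1$.

For hardness, fix a $\Sigma^1_1$-complete set $X\subseteq\N$. It is also a $\Sigma^1_1$ subset of $\R$. Take the two lists of sequences built for $X$ in the proof of Theorem~\ref{main}. Given $j\in\N$, add to each list the two rotational sequences
\[L(1)\pm n\bigl(L(v_1)-jL(1)\bigr).\]
When $L(1)>0$, both are eventually positive exactly when $L(v_1)=jL(1)$. Lemma~\ref{realize} gives programs $P_e(A,f_j)$ and $P_e(A,f'_j)$, where $A$ and $e$ do not depend on $j$, and $f_j,f'_j$ are computable from $j$.

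The second ANT set is contained in the first. Both are invariant under positive scaling and lie in $\{L:\ L(1)>0\}$. So they differ if and only if their difference contains a form with $L(1)=1$. By the proof of Theorem~\ref{main}, this happens if and only if $j\in X$. We have reduced the $\Pi^1_1$-complete set $\N\setminus X$ to equality.

For non-strict conditions, use the same programs. Proposition~\ref{moment} covers both conventions. When $L(1)=1$, the two added sequences are still eventually non-negative exactly when $L(v_1)=j$. It remains to check that no form with $L(1)=0$ lies in the difference. If the sequences \eqref{base} are eventually non-negative for such a form, then \eqref{cs} holds as before. Taking $\psi=1$ shows that $L$ vanishes on $V_\Delta$. Then \eqref{extra} is zero for all $n\ge1$, so $L$ does not distinguish the two programs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{three}]
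Membership in $\Pi^1_1$ follows as above. For hardness, take $A$, $e$, $f_j$ and $f'_j$ from the preceding proof, and let $s$ be the size of $A$. Let $P_0$ be the program with condition
\[x_1+x_{e+1}+\dots+x_s>0\]
whose update fixes $x_1,\dots,x_e$ and maps $x_i$ to $(-i)x_i$ for each index $i>e$. After $n$ iterations it tests $x_1+\sum_{i>e}(-i)^nx_i$. If $x_i\ne0$ for some $i>e$, the term with the largest such index dominates, and the sign eventually alternates. Hence
\[\ANT(P_0)=\{x\in\R^s:\ x_1>0,\ x_{e+1}=\dots=x_s=0\}.\]
Put $P_1=P(A,f_j)$ and $P_2=P(A,f'_j)$. Since $x_1>0$ on $\ANT(P_e(A,f_j))$, the inclusion in the statement is equivalent to
\[\ANT(P_e(A,f_j))\subseteq\ANT(P_e(A,f'_j)).\]
This holds if and only if $j\notin X$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{examples}]
For (a), apply Theorem~\ref{main} to a $\Sigma^1_1$ set $X\subseteq\R$ that is not Borel. The section of the projection at $x_1=1$ is $X$, and sections of Borel sets are Borel.

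For (b), apply Theorem~\ref{main} to the set $X$ of reals that are not hyperarithmetical. Since $X$ is non-empty, $\ANT(P')$ is a proper subset of $\ANT(P)$. If $x$ lies in the difference, then $x_1>0$, and scaling shows that $x_2/x_1\in X$. A quotient of hyperarithmetical reals is hyperarithmetical. So $x_1$ and $x_2$ cannot both be hyperarithmetical.
\end{proof}

\end{document}
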